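# EXTENDED CONIC FUNCTIONS AND EXACT LINE SEARCH FROM TWO POINTS

Claude

*Autonomous unpublished manuscript*

The paper determines all twice continuously differentiable functions of $n\ge 3$ variables for which, near a nondegenerate minimizer, the values and slopes at two points of a line leave only finitely many possibilities for the perfect steplength. Up to an increasing transformation, they are the cubic polynomials, Lukšan's power and exponential classes of extended conic functions, and three logarithmic classes. Three possibilities always suffice, and the functions for which one suffices are characterized. Apart from functions of a single quadratic, those which admit a rule independent of the scale of the function values are also found.

## 1. INTRODUCTION

Let $F$ be an objective function with the gradient $g$ and the Hessian matrix $G$. Given two different points $x$ and $y=x+d$, put $f(t)=F(x+td)$. A line search which has visited both points knows the four numbers

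$$D=(f_0,f_1,f_0',f_1')=\bigl(F(x),\,F(y),\,g(x)^Td,\,g(y)^Td\bigr).\tag{1.1}$$

It seeks the perfect steplength $\alpha$, which satisfies $f'(\alpha)=0$.

For some functions the data (1.1) suffice. Davidon's cubic interpolation [4] is exact for cubic polynomials. The interpolation of Bjørstad and Nocedal [2] and Davidon [5] is exact for conic functions. Lukšan [7] studied extended conic functions $\varphi(Q,L)$, where $Q$ is quadratic and $L$ is affine. His variable metric methods need the partial derivatives $\sigma,\tau$ of $\varphi$. He obtained them from (1.1), by solving one scalar equation, for the two classes $QL^p$ and $Q\exp L$ (see [7, Section 4] and [8]). The right root of that equation determines $f$, and hence $\alpha$.

We ask which other functions have this property. We do not assume that $F$ is extended conic, or that the steplength is obtained by interpolation. Under the assumptions stated below, the answer is that $F$ must be an increasing function of one of

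$$\text{a polynomial of degree at most three},\tag{1.2}$$

$$QL^p,\qquad p\in\mathbb R,\tag{1.3}$$

$$Q\exp L,\tag{1.4}$$

$$QL^{-j}+\beta\log L,\qquad j\in\{0,1,2\},\quad\beta\in\mathbb R.\tag{1.5}$$

Here $Q$ and $L$ are polynomials of degrees at most two and one, and $L>0$ at the minimizer in (1.3) and (1.5).

The work cited above starts from a model and derives a formula for it. The same holds for Murray and Wright [9], who use the interpolant (1.5) with $j=0$ for barrier functions. Barzilai and Ben-Tal [1] study convergence rates for general families of interpolants. We know of no earlier converse result. The functions (1.2)–(1.5) are known in another setting, as first integrals of quadratic differential forms, from the classifications of Dulac [6] and of Cerveau and Lins Neto [3]. Our main step is to show that an arbitrary exact steplength rule forces the gradient to come from such a form.

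Section 2 proves this, and Section 3 gives the classification. The scalar equation can have several roots, and Section 4 decides when the data can tell the right one. Section 5 treats rules which do not depend on the scale of $F$.

Throughout, $n\ge3$ and $F$ is of class $C^2$ near a *nondegenerate minimizer*, that is, a point where $g=0$ and $G$ is positive definite. Affine changes of variables affect neither $D$ nor $\alpha$. We therefore place the minimizer at the origin, assume that $G(0)$ is the unit matrix, and write $q(x)=\frac12x^Tx$. Let $U$ be an open ball about the origin such that $G$ is positive definite on its closure. A pair of different points $x,y\in U$ is *admissible* if $f$ has a stationary point $\alpha$ with $x+\alpha d\in U$. This point is unique.

**Definition 1.1.** A *rule* assigns to each $D\in\mathbb R^4$ a set $\mathcal R(D)\subset\mathbb R$ with empty interior. It is *exact* for $F$ if, for some $U$, we have $\alpha\in\mathcal R(D)$ for all admissible pairs. It is *single-valued* if each $\mathcal R(D)$ has at most one element. It is *scale-free* if

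$$\mathcal R(\xi f_0+\zeta,\ \xi f_1+\zeta,\ \xi f_0',\ \xi f_1')=\mathcal R(D)\qquad\text{for all }\xi>0,\ \zeta\in\mathbb R .$$

A rule may be tailored to $F$, and it need not be continuous or measurable. The only restriction is that it sees the pair through the four numbers (1.1).

## 2. GRADIENTS ALONG A LINE

In this section, $F$ has a rule which is exact on $U$. Let $U_0\subset U$ be a ball about the origin on which $F<\min_{\partial U}F$. Call a line *regular* if it meets $U_0$ and misses the origin. On such a line $F$ has a stationary point $z\in U$. Write the line as $z+ts$, and put

$$I=\{t:z+ts\in U\},\qquad \gamma(t)=g(z+ts),\qquad \Gamma(t)=\bigl(\gamma(t),\,t\gamma(t)\bigr).$$

Then $\gamma\neq0$ on $I$. The vectors $\gamma(0)$ and $\gamma'(0)$ are independent, because $s^T\gamma(0)=0$ and $s^T\gamma'(0)>0$.

**Lemma 2.1.** For different $t_1,t_2\in I$, the five vectors

$$\Gamma'(0),\quad\Gamma(t_1),\quad\Gamma(t_2),\quad\Gamma'(t_1),\quad\Gamma'(t_2)$$

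are linearly dependent. If the rule is scale-free, this remains true after the components $F(z+ts)$ and $1$ are appended to $\Gamma(t)$.

**Proof.** Put $\psi(t)=F(z+u+t(s+v))$, with small parameters $u,v\in\mathbb R^n$. At $(u,v)=0$, the gradients of $\psi(t)$ and $\psi'(t)$ with respect to the parameters are $\Gamma(t)$ and $\Gamma'(t)$. The stationary point $t^*$ of $\psi$ is a $C^1$ function of the parameters, with the gradient $-\Gamma'(0)/\psi''(0)$.

If the five vectors were independent, the map

$$(u,v)\mapsto\bigl(t^*,\psi(t_1),\psi(t_2),\psi'(t_1),\psi'(t_2)\bigr)$$

would be a submersion at $0$. Then $t^*$ could run through an interval while the other four numbers stay fixed. The points of the perturbed line corresponding to $t_1,t_2$ would have fixed data, while $\alpha=(t^*-t_1)/(t_2-t_1)$ would fill an interval. This contradicts exactness. For a scale-free rule, apply the same argument to $(1+\xi)\psi+\zeta$, with the parameters $(u,v,\xi,\zeta)$. □

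The next lemma adapts to $C^1$ curves the classical fact that a projective curve whose tangents meet in pairs is planar.

**Lemma 2.2.** In both cases of Lemma 2.1, the vectors $\Gamma(t)$, $t\in I$, span a space of dimension at most four.

**Proof.** Regard the first $2n$ components of a vector as an $n\times2$ matrix. Then $\Gamma(t)$ has rank one, while $V=\Gamma'(0)$ has the columns $\gamma'(0),\gamma(0)$ and rank two. Subtracting $t$ times the first column from the second gives $0$ for $\Gamma(t)$ and $\gamma(t)$ for $\Gamma'(t)$. Hence $T(t)=\operatorname{span}\{\Gamma(t),\Gamma'(t)\}$ has dimension two.

(a) *The set $I'=\{t:V\notin T(t)\}$ is dense in $I$.* Suppose that $V=\lambda(t)\Gamma(t)+\mu(t)\Gamma'(t)$ on a subinterval. Then

$$\gamma'(0)=\lambda\gamma+\mu\gamma',\qquad \gamma(0)-t\gamma'(0)=\mu\gamma .$$

The second equation shows that $\mu$ is $C^1$. Differentiating it and using the first gives $2\gamma'(0)=(\lambda-\mu')\gamma$. Thus both $\gamma'(0)$ and $\gamma(0)$ are multiples of $\gamma(t)$, which is impossible.

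(b) *Let $K$ be a two-dimensional subspace containing $V$. Then $\Gamma(t)\in K$ for at most two values of $t$, and $T(t)=K$ for at most one.* Suppose that $\Gamma(t_1),\Gamma(t_2)\in K$ with $t_1\neq t_2$. These vectors are independent, so they span $K$. Since $V$ has rank two, $\gamma(t_1)$ and $\gamma(t_2)$ are independent. The elements of rank one in $K$ are therefore multiples of $\Gamma(t_1)$ or of $\Gamma(t_2)$, which excludes a third value of $t$. Moreover, $\Gamma'(t_1)=\lambda\Gamma(t_1)+\mu\Gamma(t_2)$ would give $\gamma(t_1)=\mu(t_2-t_1)\gamma(t_2)$. Hence $T(t_1)\neq K$.

(c) For $t\in I'$, the image of $T(t)$ in the quotient by $V$ is a two-dimensional subspace. By Lemma 2.1, any two of these subspaces intersect nontrivially. A family of projective lines which meet in pairs is coplanar or concurrent. Thus our subspaces either lie in one three-dimensional space or contain a common nonzero vector. In the first case the lemma follows from (a) and continuity.

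In the second case there is a two-dimensional $K\ni V$ such that $\Gamma(t)$ and $\Gamma'(t)$ are dependent modulo $K$ on $I'$, and hence on $I$. By (b), the set where $\Gamma\notin K$ consists of at most three intervals. On each of them the direction of $\Gamma$ modulo $K$ is constant, so $\Gamma$ stays in a three-dimensional space containing $K$. If the spaces of two adjacent intervals differ, then $T(t)$ equals their intersection $K$ at the common endpoint. By (b), this happens at most once. Hence $\Gamma(I)$ lies in the sum of two three-dimensional spaces which both contain $K$. □

Let $\mathcal P_m$ denote the polynomials in $t$ of degree at most $m$. We write $u\wedge v=0$ when the vectors $u,v$ are dependent.

**Lemma 2.3.** For every line $x+ts$ which meets $U_0$, there is a nonzero vector polynomial $\pi(t)$ of degree at most two such that $g(x+ts)\wedge\pi(t)=0$ whenever $x+ts\in U$.

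**Proof.** The assertion does not depend on the parametrization of the line. It passes to limits of lines, since the coefficients of $\pi$ can be normalized. We may therefore consider a regular line.

Let $W$ be the space of functions on $I$ spanned by the components of $\gamma$. Then $\dim W\ge2$, and $\dim(W+tW)\le4$ by Lemma 2.2. If $w\not\equiv0$ is continuous, the functions $w,tw,t^2w,\dots$ are independent. Hence $tW\not\subset W$ and $\dim W\le3$.

Suppose that $\dim W=3$. Then $W_1=\{w\in W:tw\in W\}$ has dimension at least two. Multiplication by $t$, as a map $W_1\to W/W_1$, therefore has a nonzero element $w$ in its kernel. Thus $w,tw,t^2w\in W$, so $W=w\mathcal P_2$, as required.

It remains to treat a regular line which is not a limit of such lines. Then $\dim W=2$ for it and for all nearby lines. Choose $t_1,t_2$ with $\gamma(t_1),\gamma(t_2)$ independent. As $n\ge3$, there is $\nu\neq0$ orthogonal to both. For fixed $t\in I$ and small $u,v$, we have

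$$g(z+u+t(s+v))=\sum_{i=1}^2\lambda_i(t,u,v)\,g(z+u+t_i(s+v)),$$

where the coefficients are $C^1$ and $\lambda_i(\cdot,0,0)\in W$. Differentiate at $(u,v)=0$ in the directions $(\nu,0)$ and $(0,\nu)$, and multiply by $\nu^T$. The derivatives of $\lambda_i$ drop out. We find that the positive function $w(t)=\nu^TG(z+ts)\nu$ and the function $tw$ both belong to $W$. Hence $W=w\mathcal P_1$. □

To pass from lines to the whole space, we use the standard argument that a separately rational function is rational (compare [11]).

**Theorem 2.1.** If $F$ has an exact rule, there is a nonzero vector polynomial $P(x)$ of degree at most two such that $g\wedge P=0$ on $U_0$.

**Proof.** Take a box in $U_0$ on which the component $g_1$ does not vanish, and let $r=g_i/g_1$. On each segment parallel to an axis, Lemma 2.3 gives $\pi_i=r\pi_1$ with $\pi_1,\pi_i\in\mathcal P_2$ and $\pi_1\not\equiv0$. We show by induction on the number of variables that a continuous function with this property is rational on a smaller box. For one variable this is clear.

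Write $x=(t,x')$ and fix five different values $t_1,\dots,t_5$. After shrinking the box in $x'$, the functions $r(t_m,\cdot)$ are rational. Consider the five linear equations

$$X(t_m,x')=r(t_m,x')\,Y(t_m,x')$$

for the six coefficients of two polynomials $X,Y$ of degree at most two in $t$. They have a nonzero solution which is polynomial in $x'$, and necessarily $Y\not\equiv0$. For fixed $x'$, the polynomial $X\pi_1-Y\pi_i\in\mathcal P_4$ has five zeros. Hence $X=rY$, which completes the induction.

On some box we thus have $g\wedge P=0$, where $P$ is a vector polynomial whose components have no common factor. On a generic line they still have no common factor, and their largest degree is still $\deg P$. On such a line through the box, $\pi$ is a polynomial multiple of $P$. Therefore $\deg P\le2$.

Finally, on every line through the box the polynomial identity $\pi\wedge P=0$ holds on an interval, and hence everywhere. These lines cover $U_0$, and $\pi$ has only finitely many zeros on each. So $g\wedge P=0$ on $U_0$. □

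## 3. FUNCTIONS WITH AN EXACT RULE

We first bring (1.3)–(1.5) to a common form. Let $l(x)=c^Tx$ with $\|c\|=1$. For real $a,b,k$, define

$$M(u)=\exp\int_0^u\frac{b-a}{1+av}\,dv,\qquad A(u)=(1+au)M(u),\qquad B(u)=k\int_0^uv^2M(v)\,dv,$$

$$\Phi=A(l)\,q+B(l).\tag{3.1}$$

Thus $A(u)=(1+au)^{b/a}$ if $a\neq0$, and $A(u)=e^{bu}$ if $a=0$. Since $A'=bM$, we have

$$d\Phi=M(l)\bigl[(1+al)\,dq+N\,dl\bigr],\qquad N=bq+kl^2.\tag{3.2}$$

If $a=b$, then $\Phi$ is a polynomial of degree at most three. If $b=k=0$, then $\Phi=q$.

**Lemma 3.1.** Consider the functions (1.3)–(1.5) with nonconstant $L$ which have zero gradient and unit Hessian matrix at the origin. Up to additive constants, they are exactly the functions (3.1) with $(a,b)\neq(0,0)$.

**Proof.** Absorbing constants, we can take $L=1+al$ in (1.3) and (1.5), with the exponent $b/a$. In (1.4) we take $L=bl$ and $a=0$. The function is then $QA(l)+\beta\log(1+al)$.

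The condition on the gradient makes $\nabla Q(0)$ a multiple of $c$. The condition on the Hessian matrix then gives $Q=q+S(l)$ with $\deg S\le2$. So the function equals $A(l)q+\tilde B(l)$, where $\tilde B=AS+\beta\log(1+au)$ and $\tilde B'=O(u^2)$. The quotient $\tilde B'/M$ is the left side of

$$(1+au)S'+bS+\beta a/A=ku^2.\tag{3.3}$$

It is a polynomial of degree at most two, because $1/A=(1+au)^j$ when $\beta\neq0$. Hence (3.3) holds for some $k$, and $\tilde B-B$ is constant.

Conversely, given $a,b,k$, we solve (3.3) for $S$ and $\beta$. If $a=0$, this is possible with $\beta=0$. If $a\neq0$, the operator $S\mapsto(1+au)S'+bS$ multiplies $(1+au)^i$ by $ia+b$. We can therefore take $\beta=0$ unless $b=-ja$ with $j\in\{0,1,2\}$. In that case $\beta$ supplies the missing power $(1+au)^j$, and $\beta=0$ if and only if $k=0$. □

The functions in the next lemma occur in the classifications [6] and [3]. Our assumptions permit a short direct proof, which uses a special case of de Rham's division lemma [10].

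**Lemma 3.2.** Let $g\wedge P=0$ near the origin, where $P\not\equiv0$ is a vector polynomial of degree at most two. Then $F=h(\Phi)$ near the origin, where $h$ is strictly increasing and either $\Phi=q+C$ with a cubic form $C$, or $\Phi$ is given by (3.1) with $a\neq b$.

**Proof.** Since $g(x)=x+o(\|x\|)$, the lowest homogeneous part of $P$ is parallel to $x$. It is therefore a polynomial multiple of $x$. If it has degree two, replace $P$ by $x$. After scaling, we may write $\omega=P^Tdx=dq+\omega_2$, where the coefficients of $\omega_2$ are quadratic forms.

Away from the origin, $\omega$ is a $C^1$ multiple of $dF$. Hence $\omega\wedge d\omega=0$, that is,

$$dq\wedge d\omega_2=0,\qquad\omega_2\wedge d\omega_2=0.\tag{3.4}$$

The coefficients $\eta_{ij}$ of $d\omega_2$ are linear forms. By (3.4), they satisfy $x_i\eta_{jm}+x_j\eta_{mi}+x_m\eta_{ij}=0$ for distinct $i,j,m$. Setting $x_i=x_j=0$ shows that $\eta_{ij}=c_{ij}x_j-c_{ji}x_i$. The coefficient of $x_jx_m$ then gives $c_{ij}=c_{im}$. Thus $d\omega_2=\theta\,dq\wedge dl$ for a constant $\theta$ and a linear form $l=c^Tx$ with $\|c\|=1$. Consequently

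$$\omega_2=dC+\theta q\,dl$$

for a cubic form $C$. If $\theta=0$, then $\omega=d(q+C)$.

If $\theta\neq0$, the second equation in (3.4) gives $dC\wedge dq\wedge dl=0$. So $C$ is constant on the spheres where $q$ and $l$ are constant, which are connected because $n\ge3$. Therefore $C=alq+kl^3/3$ for some $a,k$. By (3.2), $M(l)\,\omega=d\Phi$ with $b=a+\theta$.

In both cases $dF\wedge d\Phi=0$. By the Morse lemma, the level sets of $\Phi$ near the origin are connected, so $F=h(\Phi)$. Both $F$ and $\Phi$ increase along rays, so $h$ is strictly increasing. □

Suppose that $F=h(\Phi)$, where both functions are $C^2$ and have a nondegenerate minimizer at the origin. Restriction to a ray shows that $h$ is $C^2$, with $h'>0$, to the right of $\Phi(0)$. At the origin all slopes vanish. The data of $F$ and of $\Phi$ therefore determine each other, and the perfect steplengths agree. In constructing rules, and in counting their values, we may thus assume $F=\Phi$.

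For a polynomial of degree at most three, cubic interpolation is a single-valued exact rule. Now let $F=\Phi$ be given by (3.1). Put

$$J(v)=v'(0)+v'(1)-2\bigl(v(1)-v(0)\bigr)=\int_0^1t(1-t)\,v'''(t)\,dt .$$

Following [7, Lemma 4.1], we use the fact that $J$ vanishes on $\mathcal P_2$. Define

$$r_\lambda(t)=\frac{f(t)-B(\lambda t)}{A(\lambda t)},\qquad E(\lambda)=J(r_\lambda),\qquad \eta=(f_1'-f_0')^{1/2}.\tag{3.5}$$

The values and slopes of $r_\lambda$ at $0$ and $1$, and hence $E(\lambda)$, depend only on $\lambda$ and $D$. Moreover,

$$f'(t)=M(\lambda t)\bigl[(1+a\lambda t)\,r_\lambda'+\lambda\,(b\,r_\lambda+k\lambda^2t^2)\bigr].\tag{3.6}$$

**Lemma 3.3.** Let $\|x\|,\|y\|<\varepsilon$ with $\varepsilon$ small. Put

$$\lambda_*=\frac{l(d)}{1+al(x)},\qquad s=\frac d{\|d\|},\qquad\chi(\mu)=\frac b2\mu+\frac k3\mu^3 .$$

Then $r_{\lambda_*}\in\mathcal P_2$, so that $E(\lambda_*)=0$. Furthermore, $\eta=\|d\|(1+O(\varepsilon))$, $|\lambda_*|\le\eta(1+O(\varepsilon))$, and

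$$e(\mu):=\frac{E(\|d\|\mu)}{\|d\|^3}=\chi(l(s))-\chi(\mu)+O(\varepsilon)\tag{3.7}$$

in the norm of $C^3[-2,2]$. All estimates are uniform in $x,y$.

**Proof.** Write $l_0=l(x)$, $u=\lambda_*t$ and $\bar u=l(x+td)=l_0+(1+al_0)u$. Then

$$1+a\bar u=(1+al_0)(1+au),\qquad M(\bar u)=M(l_0)M(u),\qquad A(\bar u)=A(l_0)A(u).\tag{3.8}$$

If $(a,b)\neq(0,0)$, the form of $B$ found in Lemma 3.1 gives

$$r_{\lambda_*}(t)=A(l_0)\bigl(q(x+td)+S(\bar u)\bigr)-S(u)+\frac{\beta\log(1+al_0)}{A(u)} .$$

This belongs to $\mathcal P_2$. If $a=b=0$, the same is true of $r_{\lambda_*}=q(x+td)+k(\bar u^3-u^3)/3$. The estimates of $\eta$ and $\lambda_*$ follow from $f''=\|d\|^2(1+O(\varepsilon))$ on $[0,1]$.

The function $\Omega(x,u)=(\Phi(x)-B(u))/A(u)$ is analytic near the origin. Its cubic Taylor term is

$$\Omega_3(x,u)=\Phi_3(x)-buq(x)-ku^3/3,\qquad\text{where }\Phi_3=blq+kl^3/3.$$

Since $r_\lambda(t)=\Omega(x+td,\lambda t)$, we have

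$$e(\mu)=\int_0^1t(1-t)\,\Omega'''\bigl(x+td,\ t\|d\|\mu\bigr)\bigl[(s,\mu)\bigr]^3\,dt .$$

Replacing $\Omega'''$ by its value at the origin changes this expression, and its first three derivatives in $\mu$, by $O(\varepsilon)$. The result is $\Omega_3(s,\mu)=\chi(l(s))-\chi(\mu)$. □

**Theorem 3.1.** Let $n\ge3$, and let $F$ be of class $C^2$ near a nondegenerate minimizer. The following conditions are equivalent.

(a) $F$ has an exact rule.

(b) $F$ has an exact rule whose sets have at most three elements.

(c) Near the minimizer, $F=h(\Psi)$, where $h$ is strictly increasing and $\Psi$ is one of the functions (1.2)–(1.5) with a nondegenerate minimizer at the same point.

**Proof.** Clearly (b) implies (a). Theorem 2.1 and Lemmas 3.2 and 3.1 show that (a) implies (c).

Assume (c). Polynomials have been dealt with, so we may take $F=\Phi$ as in (3.1), with $(b,k)\neq(0,0)$. Let $\varepsilon$ be small. By (3.7), $e'''$ has no zero on $[-2,2]$ if $k\neq0$, and $e'$ has none if $k=0$. Thus $E$ has at most three roots with $|\lambda|\le3\eta/2$, and $\lambda_*$ is among them.

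For each of these roots, replace $r_\lambda$ by the quadratic with the same values and slopes at $0$ and $1$. The bracket in (3.6) then belongs to $\mathcal P_2$, so it has at most one zero with positive derivative. Let $\mathcal R(D)$ consist of these zeros. The root $\lambda_*$ contributes $\alpha$. For data which come from no admissible pair, let $\mathcal R(D)$ be empty. □

For the classes (1.5), the counterparts of the equations (4.2) and (4.5) of [7] are simple. Put $\rho=L(y)/L(x)$ and $\Delta=f_1-f_0$. Applying $J$ to the quadratic $(f-\beta\log L)L^j$ gives

$$\begin{aligned}
j=0:&&2(\Delta-\beta\log\rho)&=f_0'+f_1'-\beta(\rho-1/\rho),\\
j=1:&&(1+\rho)(\Delta-\beta\log\rho)&=f_0'+\rho f_1'-2\beta(\rho-1),\\
j=2:&&2\rho\,(\Delta-\beta\log\rho)&=f_0'+\rho^2f_1'-\beta(\rho^2-1).
\end{aligned}\tag{3.9}$$

We can normalize $L=1$ at the starting point, since the resulting constant is absorbed in $Q$. Once $L$ is known at a point, so are the quantities $\sigma=L^{-j}$ and $\tau=(\beta-j(F-\beta\log L))/L$ used in [7].

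## 4. THE CHOICE OF A ROOT

We keep the notation of Lemma 3.3. The sign of $E'$ at the right root is governed by the quadratic form $N$ from (3.2).

**Lemma 4.1.** With $\kappa=a\lambda_*$, we have

$$E'(\lambda_*)=-\frac{A(l(x))}{(1+\kappa)^2}\,N(d-\kappa x).\tag{4.1}$$

If $b=0$, then $E'(\lambda)=-k\lambda^2/(1+a\lambda)^2$ for every small $\lambda$.

**Proof.** From (3.5),

$$\frac{\partial r_\lambda}{\partial\lambda}=-\frac{t\,m(t)}{1+a\lambda t},\qquad m=b\,r_\lambda+k\lambda^2t^2 .$$

Every polynomial $v=v_0+v_1t+v_2t^2$ is congruent to $H(v)t^2$ modulo $(1+\kappa t)\mathcal P_1$, where $H(v)=v_2-\kappa v_1+\kappa^2v_0$. Direct computation gives $J(t^3/(1+\kappa t))=(1+\kappa)^{-2}$. With $a\lambda$ in place of $\kappa$, this proves the assertion for $b=0$. It also gives $E'(\lambda_*)=-H(m)/(1+\kappa)^2$, since $m\in\mathcal P_2$ for $\lambda=\lambda_*$.

Comparing (3.6) with (3.2) and using (3.8), we obtain

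$$(1+\kappa t)\,r_{\lambda_*}'+\lambda_*m=A(l(x))\Bigl[(1+\kappa t)\frac{d}{dt}q(x+td)+\lambda_*N(x+td)\Bigr].$$

Apply $H$, and note that $H(N(x+td))=N(d-\kappa x)$. This proves (4.1) for $\lambda_*\neq0$. The case $\lambda_*=0$ follows by continuity. □

**Theorem 4.1.** Let $F=h(\Psi)$ be as in Theorem 3.1, with $L$ nonconstant in (1.3)–(1.5).

(a) If $\Psi$ is a polynomial of degree at most three, or $\Psi=Q+\beta\log L$, then $F$ has a single-valued exact rule.

(b) If $\Psi=Q\exp L$, such a rule exists if and only if the Hessian matrix of $Q$ is positive semidefinite.

(c) If $\Psi=QL^p$ with $p\neq0,1$, or $\Psi=QL^{-j}+\beta\log L$ with $j=1,2$, such a rule exists if and only if $Q\ge0$ on the hyperplane $L=0$.

**Proof.** We show that a function (3.1) with $a\neq b$ has a single-valued exact rule if and only if $N$ is semidefinite. This implies the theorem, as follows from (3.3). For $Q+\beta\log L$ we have $b=0$ and $N=kl^2$. In case (b), $N$ is $b$ times the quadratic part of $Q$, and that part is positive definite on $l=0$. In case (c), $N=bQ$ on the hyperplane $L=0$, which misses the origin and on which $Q$ is unbounded above.

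We may assume $(b,k)\neq(0,0)$. Note that $N(s)=\chi'(l(s))$ for unit vectors $s$.

*Suppose that $N$ is semidefinite.* Its sign is that of $b+k\neq0$. By Lemmas 3.3 and 4.1, for any fixed $\delta>0$ and small $\varepsilon$ the number $\lambda_*$ satisfies

$$E(\lambda)=0,\qquad|\lambda|\le(1+\delta)\eta,\qquad(b+k)E'(\lambda)\le0.\tag{4.2}$$

These conditions involve only the data. It suffices to show that they have no other solution when $\delta$ and $\varepsilon$ are small.

If $b=0$, then $E$ is strictly monotone by Lemma 4.1. Let $b\neq0$. Then $\chi'$ and $\chi''$ have no common zero. By (3.7), there is $\theta\in(0,1)$ such that, for small $\varepsilon$, one of $e',e''$ has no zero on the interval $|\mu-l(s)|\le\theta$. The function $\chi$ is injective on $[-1,1]$. By (3.7) and compactness, all solutions of (4.2) therefore have $\mu=\lambda/\|d\|$ in this interval, provided $\delta$ and $\varepsilon$ are small. If $e'$ has no zero there, the root is unique. If $e''$ has no zero there, the derivatives at two different roots have strictly opposite signs, and only one root satisfies (4.2).

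*Suppose that $N$ is indefinite.* We construct two pairs with equal data and different steplengths. The function $\chi'$ changes sign at some $\mu_0\in(0,1)$. Choose $0<\mu_1<\mu_0<\mu_2<1$ with $\chi(\mu_1)=\chi(\mu_2)$. On the unit sphere, the quartic Taylor term of $\Phi$ is

$$\Phi_4(s)=\chi_4(l(s)),\qquad\chi_4(\mu)=\tfrac14(b-a)(b\mu^2+k\mu^4).$$

Since $\chi_4'=(b-a)\mu\chi'$, we have

$$\Theta:=\chi_4(\mu_2)-\chi_4(\mu_1)=(b-a)\int_{\mu_1}^{\mu_2}(\mu-\mu_0)\chi'(\mu)\,d\mu\neq0 .$$

For $\xi,s\in\mathbb R^n$, put $\psi(t)=\varepsilon^{-2}\Phi(\varepsilon(\xi+ts))$ and

$$Z_\varepsilon(\xi,s)=\bigl(\psi(0),\ \psi'(0),\ \psi'(1)-\psi'(0),\ J(\psi)/\varepsilon\bigr).$$

For fixed $\varepsilon>0$, this vector determines the data of the pair $\varepsilon\xi$, $\varepsilon(\xi+s)$. It extends analytically to $\varepsilon=0$, with

$$Z_0(\xi,s)=\bigl(q(\xi),\ \xi^Ts,\ s^Ts,\ \Phi_3(s)\bigr).$$

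Take unit vectors $s_i$ with $l(s_i)=\mu_i$ and unit vectors $\nu_i\perp s_i$. Put $\xi_i=\nu_i-s_i/4$. Then $Z_0(\xi_1,s_1)=Z_0(\xi_2,s_2)$. The map $Z_0$ is a submersion at $(\xi_2,s_2)$, because $\xi_2,s_2$ are independent, $|\mu_2|<1$ and $\chi'(\mu_2)\neq0$. The implicit function theorem gives a point $(\xi_2,s_2)+O(\varepsilon)$ at which $Z_\varepsilon$ takes the value $Z_\varepsilon(\xi_1,s_1)$.

Let $\psi_1$ correspond to $(\xi_1,s_1)$ and $\psi_2$ to this point. Up to $O(\varepsilon^3)$ in $C^1[0,1]$, their difference is a quartic polynomial with the leading coefficient $\varepsilon^2\Theta$. The difference has double zeros at $0$ and $1$, so

$$\psi_2-\psi_1=\varepsilon^2\Theta\,t^2(1-t)^2+O(\varepsilon^3)\quad\text{in }C^1[0,1].$$

Both functions have stationary points $\alpha_i=1/4+O(\varepsilon)$, and $\psi_2'(\alpha_1)=\frac3{16}\varepsilon^2\Theta+O(\varepsilon^3)\neq0$. Hence $\alpha_1\neq\alpha_2$. For small $\varepsilon$, both pairs are admissible in any prescribed ball $U$. □

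The first part of the proof yields the following procedure for (3.1), when $a\neq b$ and $N\neq0$ is semidefinite. It is exact near the minimizer for a sufficiently small $\delta>0$, and it does not use the vector $c$.

**Algorithm 4.1.**

*Step 1:* Evaluate the data (1.1) of $\Phi$, and form $E$ and $\eta$ by (3.5).

*Step 2:* Find the solution $\lambda$ of (4.2).

*Step 3:* Form the quadratic $r$ which has the values and slopes of $r_\lambda$ at $0$ and $1$.

*Step 4:* Return the zero of $(1+a\lambda t)r'+\lambda(br+k\lambda^2t^2)$ at which this polynomial has a positive derivative.

In [7], the Hessian matrix of $Q$ is positive definite. The exponential class of that paper therefore always has a single-valued rule near a nondegenerate minimizer. The power class need not have one. An example is $(x^Tx-1)x_1^2$ near $(2^{-1/2},0,\dots,0)$, where no test based on (1.1) can always select the right root.

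The logarithmic classes contain a familiar function. The negative log-likelihood of Gaussian linear regression, with coefficients $\theta$ and standard deviation $v$, has the form (1.5) in each of the variables $(\theta/v,1/v)$, $(\theta,v^2)$ and $(\theta,v)$, with $j=0,1,2$ respectively. In each case $Q$ is a sum of squares, so the conditions on $Q$ in Theorem 4.1 hold.

## 5. SCALE-FREE RULES

The rules constructed so far use the transformation $h$ and the parameters of the model. Independence of the scale of $F$ shortens the list considerably.

**Theorem 5.1.** Let $n\ge3$, and let $F$ be of class $C^2$ near a nondegenerate minimizer. Suppose that $F$ is not a function of $q$ alone in any neighbourhood of it. Then $F$ has an exact scale-free rule if and only if, near the minimizer, it is a polynomial of degree at most three, a function $Q/L$, or a conic function $Q/L^2$. The rule can then be chosen single-valued.

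**Proof.** Let such a rule exist. By Theorem 2.1 and Lemma 3.2, $F=h(\Phi)$. Away from the origin we have $g=wP$, where $w=h'(\Phi)M(l)$ and $P=x+P_2(x)$, with $P_2$ homogeneous of degree two. Here $M=1$ if $\Phi=q+C$.

Since $F$ is not a function of $q$, there is $s$ such that $s$ and $P_2(s)$ are independent. If $z$ is a small multiple of a vector outside their span, the three coefficients of $P(z+ts)$ are independent. They are therefore independent for a dense set of lines. On such a line, the components of $(\gamma,t\gamma)$ span the four-dimensional space $w\mathcal P_3$. By the scale-free case of Lemma 2.2, the functions $1$ and $F$ belong to this space. Passing to limits, we see that $1/w$ and $F/w$ agree with polynomials of degree at most three on every line near the origin, the origin itself being omitted.

Choose a unit vector $s$ with $C(s)=0$ or $l(s)=0$, according to the form of $\Phi$. On the line $ts$ we have $\Phi=t^2/2$ and $M=1$. Thus $1/h'$ and $h/h'$, evaluated at $t^2/2$, are even polynomials of degree at most three in $t$. So $1/h'$ and $h/h'$ are affine functions. Since $(h/h')'=1+h\cdot(1/h')'$ and $h$ is not constant, $(1/h')'=0$. Hence $h$ is affine. This settles the case $\Phi=q+C$.

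In the case (3.1) with $a\neq b$, the line $tc$ shows that $1/M$ and $B/M$ are polynomials of degree at most three. Therefore $a\neq0$ and $1/M=(1+au)^{j+1}$ with $j\in\{0,1,2\}$, that is, $b=-ja$. As $B$ is rational, it has no logarithmic term. The proof of Lemma 3.1 gives $k=0$. Thus $\Phi=q/L^j$ with $L=1+al$, and $j=0$ is excluded by assumption.

Conversely, cubic interpolation is scale-free. Let $F=Q/L^j$ with $j=1,2$. By Lemma 3.1, $F=F(0)+q/L^j$ with $L(0)=1$. We use (3.9) with $\beta=0$. For $j=1$ it gives $\rho=(\Delta-f_0')/(f_1'-\Delta)$, where $f_1'>\Delta$ by convexity.

For $j=2$ it gives $f_1'\rho^2-2\Delta\rho+f_0'=0$. As in [2] and [5], $f$ is a strictly convex quadratic function of $\rho t/(1+(\rho-1)t)$, because $F=F(0)+q(x/L(x))$. Its slope in this variable at the second point is $\rho f_1'$, so $\rho f_1'>\Delta$. This inequality selects one root.

In both cases $\rho$ is unchanged when $F$ is replaced by $\xi F+\zeta$ with $\xi>0$. The data then determine the quadratic $f(t)(1+(\rho-1)t)^j$, and hence $\alpha$, in a scale-free way. □
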